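# Stability exponents of weak sharp minima in analytic programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Studniarski and Taha (2003) showed that a local solution survives within distance $\varepsilon$ of a compact set of weak sharp minimizers of order $m$ under Lipschitzian perturbations of size proportional to $\varepsilon^m$. For analytic problems satisfying the Mangasarian–Fromovitz condition on a compact connected solution set, we prove that the least admissible order is the best possible exponent. We then find all values of this exponent under each of three standard regularity conditions, both for strict and for weak sharp minimizers. For example, for strict minimizers with linearly independent active gradients, the values are 1, 2, 3, 4 and all rational numbers from 5 on.

**Keywords:** nonlinear programming, weak sharp minima, stability, Łojasiewicz exponent, constraint qualifications.

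## 1. Introduction

We consider the problem

$$P(f,S):\ \text{minimize } f(x) \text{ over } S=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i\in I;\ g_j(x)=0,\ j\in J\},$$

where $I$ and $J$ are finite. The functions $f,g_i,g_j$ are called the data. For $W\subset\mathbb R^n$, let $d_W$ be the Euclidean distance to $W$, and let $W_\varepsilon:=\{x\mid d_W(x)\le\varepsilon\}$.

DEFINITION 1 *Let $W$ be a compact subset of $S$ which is not open in $S$, and let $f=0$ on $W$.*

(a) *For a real $m\ge1$, we call $W$ a set of* weak sharp minimizers of order $m$ *if, for some $\alpha,\varepsilon>0$,*

$$f(x)\ge\alpha\, d_W^m(x)\quad\text{for all }x\in S\cap W_\varepsilon. \tag{1}$$

*When $W$ is a single point, we speak of a* strict minimizer.

(b) *If (1) holds for some $m$, the infimum $\mu$ of all such $m$ is the* exact order *of $W$.*

The value $0$ is a normalization. Sets open in $S$ are excluded because (1) is vacuous for them.

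Weak sharp minima were investigated by Burke and Ferris (1993) for $m=1$ and by Studniarski and Ward (1999) for higher orders. Studniarski and Taha (2003, Theorem 1), extending Studniarski (1989), proved that they are stable in the sense of Hyers (1978). When $S$ is closed and kept fixed, their result reads as follows. Let (1) hold, let $f$ be Lipschitzian of rank $K_0$ on $W_\varepsilon$, and let $0<\beta<\alpha\varepsilon^m$. If, on $W_\varepsilon$,

$$\widetilde f\text{ is Lipschitzian of rank less than }K_0+\alpha m\varepsilon^{m-1} \tag{2}$$

and $|\widetilde f-f|<\beta/4$, then $P(\widetilde f,S)$ has a local solution in $\operatorname{int}W_\varepsilon$.

That theorem allows any real $m\ge1$, whereas the subsequent theorems of the same paper, on functional constraints, take $m$ to be an integer. This suggests two questions. Which orders can a smooth problem have? And for which $m$ can the tolerance $\varepsilon^m$ be improved?

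We answer both questions under each of the following conditions, imposed at every point of $W$:

- **(E)** No inequality is active, and the gradients $\nabla g_j$, $j\in J$, are linearly independent. This includes unconstrained problems.
- **(L)** The gradients of the equalities and active inequalities are linearly independent.
- **(M)** The gradients $\nabla g_j$, $j\in J$, are linearly independent, and some vector $v$ orthogonal to them satisfies $\nabla g_i\cdot v<0$ for all active $i\in I$.

Clearly (E) $\Rightarrow$ (L) $\Rightarrow$ (M). The last is the Mangasarian–Fromovitz condition. For smooth data and $J=\emptyset$, it is condition (b$'$) of Studniarski and Taha (2003, Theorem 3).

In Section 2 we show that, for analytic data satisfying (M) and connected $W$, the best exponent of the tolerance is $\mu$. In Sections 3–5 we prove that the exact orders of analytic problems, over all dimensions, are precisely the following numbers, where $\mathbb Q_a:=\mathbb Q\cap[a,\infty)$.

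| Condition | Strict minimizers | General $W$ |
|---|---|---|
| (E) | $\{2,4\}\cup\mathbb Q_6$ | $\{2\}\cup\mathbb Q_4$ |
| (L) | $\{1,2,3,4\}\cup\mathbb Q_5$ | $\{1\}\cup\mathbb Q_2$ |
| (M) | $\{1,2\}\cup\mathbb Q_3$ | $\mathbb Q_1$ |

All these values are attained by polynomial data, and the gaps below the half-lines persist for $C^6$ data. Three variables suffice for the whole last column. For strict minimizers, the number of variables needed for an order in a bounded range grows like the logarithm of its denominator.

The exact order is a Łojasiewicz exponent, and its rationality for analytic data goes back to Bochnak and Risler (1975). The possible values of such exponents have been studied for holomorphic maps with an isolated zero; see Płoski (1988) and García Barroso, Krasiński and Płoski (2005). Amdeberhan and Ha (2026) obtain discrete lists of exponents in the gradient inequality for certain analytic functionals.

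Some gaps in the table are implicit in classical optimality tests. For strict minimizers, those under (M) come from first- and second-order conditions (Ben-Tal, 1980), and those under (E) from tests at degenerate critical points (Cushing, 1975). We include their short proofs. To our knowledge, the classification is new. Its main points are the threshold 5 under (L) and the gap $(2,4)$ for nonisolated minimizers of $C^4$ functions. For such functions, the latter extends to every order below 4 the theorem that quadratic growth forces the minimizers to form a manifold (Rebjock and Boumal, 2023).

Below, $c$ and $C$ are positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. A lower bound for the displacement of local solutions

We use standard properties of globally subanalytic sets; see van den Dries and Miller (1996). These sets are closed under Boolean operations and projections, and they admit finite partitions into connected $C^1$ manifolds. A positive globally subanalytic function of $r>0$ is asymptotic to $cr^\nu$ as $r\downarrow0$, with $\nu$ rational.

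LEMMA 1 *Let the data be analytic, and let (1) hold for some $m$. Then $\mu$ is rational and, for small $r>0$,*

$$\varphi(r):=\min\{f(x)\mid x\in S,\ d_W(x)=r\}\asymp r^\mu. \tag{3}$$

*In particular, (1) holds with $m=\mu$. Moreover, for small $\varepsilon$, the set $(S\cap W_\varepsilon)\setminus W$ contains no Karush–Kuhn–Tucker (KKT) point.*

*Proof.* By (1), we have $W=\{x\in S\cap U\mid f(x)=0\}$ for a neighborhood $U$ of $W$ which is a finite union of closed balls. Thus $W$, and $\varphi$ near $0$, are globally subanalytic. Since $W$ is not open in $S$, the function $\varphi$ is defined for all small $r>0$, and it is positive there. Hence $\varphi(r)\asymp r^\nu$ with $\nu$ rational. As $f$ is locally Lipschitzian, $\nu\ge1$, and so $\nu=\mu$.

Partition the set of KKT points in $U$ into finitely many connected $C^1$ manifolds, on each of which the active index set is constant. The KKT equation shows that the derivative of $f$ along each manifold is zero. Thus $f$ has finitely many values at these points. The last assertion follows because $0<f\le C\varepsilon$ on $(S\cap W_\varepsilon)\setminus W$. ■

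To show that the exponent $\mu$ is sharp, we must remove every local solution from $W_\varepsilon$ while respecting (2).

THEOREM 1 *Let the data be analytic, let (M) hold, and let $W$ be connected and of exact order $\mu$. There is $C>0$ with the following property. For every small $\varepsilon>0$ and every $\tau>0$, there is a function $\widetilde f:\mathbb R^n\to\mathbb R$ such that*

(a) *$|\widetilde f-f|\le C\varepsilon^\mu$ on $\mathbb R^n$;*

(b) *if $f$ is Lipschitzian of rank $K_0$ on $W_\varepsilon$, then $\widetilde f$ is Lipschitzian of rank $K_0+\tau$ there;*

(c) *$P(\widetilde f,S)$ has no local solution in $W_\varepsilon$.*

*Proof.* Fix $\varepsilon_1>0$ so small that (1), the conclusions of Lemma 1 and condition (M) hold throughout $S\cap W_{\varepsilon_1}$. Take $\varepsilon<\varepsilon_1/2$ so small that $\eta:=\varphi(2\varepsilon)<\varphi(\varepsilon_1)$. The compact set

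$$\Omega:=\{x\in S\cap W_{\varepsilon_1}\mid f(x)\le\eta\}$$

lies in $\{d_W<\varepsilon_1\}$ and contains a point $x_*$ with $d_W(x_*)=2\varepsilon$.

Let $x\in(S\cap W_{\varepsilon_1})\setminus W$. Since $x$ is not a KKT point, Farkas' lemma and (M) give a vector $v$ with

$$\nabla f(x)\cdot v<0,\qquad \nabla g_i(x)\cdot v<0\ \ (i\in I\text{ active}),\qquad \nabla g_j(x)\cdot v=0\ \ (j\in J). \tag{4}$$

Hence the constraints of $S$, together with $f\le\eta$, satisfy (M) at every point of $\Omega$. In suitable local coordinates on the manifold $\{g_j=0,\ j\in J\}$, the set $\Omega$ is therefore either the whole space or the epigraph of a Lipschitzian function. In particular, its components are open in $\Omega$.

A minimizer of $f$ on a component of $\Omega$ is a local solution of $P(f,S)$. It is thus a KKT point, and so it belongs to $W$. Since $W$ is connected, $\Omega$ is connected.

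Let $\rho(x)$ be the length of a shortest path in $\Omega$ from $x$ to $x_*$. By the local description of $\Omega$ and compactness, $\rho$ is finite and Lipschitzian in the Euclidean norm. Its only local minimizer on $\Omega$ is $x_*$. Extend $\rho$ to a bounded Lipschitzian function on $\mathbb R^n$, and put

$$\widetilde f:=\chi\circ f+\lambda\rho,\qquad 
\chi(t):=\begin{cases}t+\eta,&t\le0,\\ \eta,&0\le t\le\eta,\\ t,&t\ge\eta.\end{cases}$$

The function $\chi$ is Lipschitzian of rank 1, and $|\chi(t)-t|\le\eta$. In view of (3), conditions (a) and (b) hold for small $\lambda>0$.

On $\Omega$ we have $\widetilde f=\eta+\lambda\rho$, so no point of $\Omega\cap W_\varepsilon$ is a local solution. Now consider the compact set $S\cap W_\varepsilon\cap\{f\ge\eta\}$. In local coordinates, a direction satisfying (4) also serves at all nearby points. Hence from each point of this set there starts a feasible $C^1$ arc of unit speed along which $f$ has initial slope at most $-c$, with $c$ independent of the point. The remaining points of $S\cap W_\varepsilon$ lie in this set and satisfy $f>\eta$, so $\widetilde f=f+\lambda\rho$ near them. Once the rank of $\lambda\rho$ is less than $c$, none of them is a local solution. ■

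## 3. The case of a general solution set

A local diffeomorphism changes distances by bounded factors, and $W$ is compact. Thus (1) can be checked in local coordinates near each $x_0\in W$. Under (L), we choose coordinates, as smooth as the data, in which $x_0=0$ and $S$ coincides near $0$ with a polyhedral cone. Under (E), this cone is a subspace. By (1), $W$ coincides near $x_0$ with the zero set of $f$ in $S$.

The rescaling in the next proof is of the kind used by Fefferman and Phong (1978).

LEMMA 2 *Let $D\subset\mathbb R^d$ be a closed convex cone with nonempty interior. Let $h$ be $C^p$ near $0$, with all derivatives of orders $0,\dots,p-1$ vanishing at $0$, and let $Z$ be its zero set in $D$. If $h\ge\alpha d_Z^m$ on $D$ near $0$, where $\alpha>0$ and $1\le m<p$, then $h=0$ on $D$ near $0$.*

*Proof.* Suppose that $x_k\in D$, $x_k\to0$ and $h(x_k)\ne0$. The numbers

$$R_k:=\max_{0\le j<p}\|\nabla^jh(x_k)\|^{1/(p-j)}$$

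are positive and tend to zero. On the closed unit ball, define $H_k(y):=R_k^{-p}h(x_k+R_ky)$. Then $\max_{j<p}\|\nabla^jH_k(0)\|=1$, and the derivatives $\nabla^pH_k$ are uniformly bounded. A subsequence therefore converges in $C^{p-1}$ to a function $H$ with

$$\max_{0\le j<p}\|\nabla^jH(0)\|=1. \tag{5}$$

Let $y\in D$ and $\|y\|\le1/2$. The point $x_k+R_ky$ belongs to $D$, and the value of $h$ there is at most $CR_k^p$. Hence $h$ has a zero within distance $CR_k^{p/m}=o(R_k)$ of this point, which gives $H(y)=0$. Thus $H$ vanishes on an open set whose closure contains $0$, contrary to (5). ■

We shall use the theorem of Hoffman (1952): the distance to the solution set of a fixed consistent finite system of linear equations and inequalities is at most a constant times the largest violation.

LEMMA 3 *Let $\ell$ be a linear form which is nonnegative on a polyhedral cone $D$, and let $\pi$ be the metric projection onto $D_0:=D\cap\ker\ell$. There is $\kappa>0$ with the following property. If $h$ is $C^1$ and $\|\nabla h-\ell\|\le\kappa$ on a ball $\mathbb B$ centered at $0$, then*

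$$h(x)\ge h(\pi x)+\kappa\|x-\pi x\|\quad\text{for all }x\in D\cap\mathbb B. \tag{6}$$

*Proof.* Hoffman's theorem gives $\kappa>0$ with $\ell(x)\ge2\kappa\|x-\pi x\|$ on $D$. Since $\|\pi x\|\le\|x\|$, we may apply the mean value theorem to $h-\ell$ on the segment $[\pi x,x]$. ■

THEOREM 2 (a) *Under (L), with $C^2$ data, if (1) holds for some $m<2$, then it holds for $m=1$.*

(b) *Under (E), with $C^4$ data, if (1) holds for some $m<4$, then it holds for $m=2$, and $W$ is a $C^3$ submanifold near each of its points.*

*Proof.* We work in the coordinates described above.

(a) Let $D$ be the feasible cone. Apply Lemma 3 with $\ell=\nabla f(0)$ and $h=f$. It shows that $W\subset D_0$ near $0$. The restriction of $f$ to the span of $D_0$ has zero gradient at $0$. By Lemma 2 with $p=2$, we have $W=D_0$ near $0$. Now (6) is the required inequality.

(b) We may assume that there are no constraints. Write $x=(u,v)$, where $u$ ranges over the kernel of $\nabla^2f(0)$ and $v$ over its orthogonal complement. Since $\nabla^2_{vv}f(0)$ is positive definite, the equation $\nabla_vf=0$ defines a $C^3$ function $v=\psi(u)$, and near $0$

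$$f(u,v)\ge h(u)+c\|v-\psi(u)\|^2,\qquad h(u):=f(u,\psi(u)). \tag{7}$$

The gradient $\nabla h(u)=\nabla_uf(u,\psi(u))$ is $C^3$, so $h$ is $C^4$. From $0\le h(u)\le f(u,0)=o(\|u\|^2)$ we see that the derivatives of $h$ up to order two vanish at $0$. So does the third, because $h\ge0$.

By (7), $W$ is locally the graph of $\psi$ over $Z:=h^{-1}(0)$. Hence (1) gives $h\ge c\,d_Z^m$ near $0$. Lemma 2 with $p=4$ shows that $h=0$ near $0$. Thus $W$ is locally the whole graph of $\psi$, and (7) gives quadratic growth. ■

The next three examples show that there are no further gaps. Let $\theta=l/q$, with positive integers $l,q$, and define the following polynomials in $(x,z)\in\mathbb R^2$:

$$y:=x^2+z^2-1,\qquad a:=x^{2q},\qquad b:=x^{2l}=a^\theta.$$

At each point,

$$a\le|y|/2\quad\text{or}\quad b\ge(|y|/2)^\theta. \tag{8}$$

By "the curve $y=a$" we mean $z=(1-x^2+x^{2q})^{1/2}$ with $x\downarrow0$. All estimates are made near $W$.

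EXAMPLE 1 Let $\theta\ge1$, $S=\mathbb R^2$ and

$$f=y^2\big((y-a)^2+b^2\big).$$

The zero set $W$ is the unit circle, and $d_W\asymp|y|$. The two cases in (8) give $f\ge y^4/4$ and $f\ge c|y|^{2+2\theta}$, respectively. On the curve $y=a$ we have $f=y^{2+2\theta}$. Thus (E) holds and $\mu=2+2\theta$.

EXAMPLE 2 Let $\theta\ge1$, $S=\{(x,z,t)\mid y\ge0,\ t\ge0\}$ and

$$f=by+(y+t-a)^2.$$

The zero set of $f$ in $S$ is the closed curve $W=\{y=0,\ t=a\}$, and $d_W\asymp y+|t-a|$ on $S$. By (8), $f\ge cy^{1+\theta}$. Also $|t-a|\le y+f^{1/2}$, so $f\ge c\,d_W^{1+\theta}$. On the curve $y=a$, $t=0$, we have $f=y^{1+\theta}$. Thus (L) holds and $\mu=1+\theta$.

EXAMPLE 3 Let $\theta>0$, $f=t$ and

$$S=\{(x,z,t)\mid y\ge0,\ t\ge by,\ t\ge y-a\}.$$

Here $W=\{y=t=0\}$, and $d_W\asymp y+t$ on $S$. A direction which increases $y$, and increases $t$ sufficiently fast, verifies (M). By (8), $t\ge cy^{1+\theta}$ on $S$. The curve $y=a$, $t=y^{1+\theta}$ is feasible, so $\mu=1+\theta$.

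REMARK 1 (a) Taking $a=\exp(-1/x^2)$ and $b=a^\theta$ in these examples, we obtain $C^\infty$ problems with every real order in the same ranges.

(b) The functions $|x|^m$, $3<m<4$, show that $C^4$ cannot be replaced by $C^3$ in Theorem 2(b).

## 4. The case of a strict minimizer

We first show that a failure of growth of low integer order can be detected on a smooth arc. We use the theorem of Frank and Wolfe (1956): a quadratic function bounded below on a nonempty polyhedron attains its infimum there. Estimate (12) below is a sequential variant of the error bound of Luo and Sturm (2000) for a quadratic function on a polyhedron.

LEMMA 4 *Let $0$ be a local solution of $P(f,S)$, with $f(0)=0$ and $C^{p+1}$ data. Assume that (M) holds at $0$ and $p\in\{1,2\}$, or that (L) holds at $0$ and $p\in\{3,4\}$. Suppose that*

$$x_k\in S\setminus\{0\},\qquad x_k\to0,\qquad f(x_k)=o(\|x_k\|^p).$$

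*Then there is a curve $\gamma$, defined near $0\in\mathbb R$ and as smooth as the data, which satisfies the equality constraints, has $\gamma(0)=0$ and $\gamma'(0)\ne0$, and is such that*

$$\gamma(s)\in S,\qquad f(\gamma(s))=O(s^{p+1})\qquad\text{for small }s\ge0.$$

*Proof.* In each case the curve will be polynomial in local coordinates.

*Orders 1 and 2.* Eliminate the equalities by a choice of coordinates, discard the inactive inequalities, and put $g_0:=f$. Let $s_k:=\|x_k\|$. Passing to a subsequence, assume that $x_k/s_k\to e$. Then $\nabla g_i(0)\cdot e\le0$ for all $i$, including $i=0$.

If $p=1$, put $w=0$. If $p=2$, then for the indices with $\nabla g_i(0)\cdot e=0$ we use the Taylor estimates

$$\nabla g_i(0)\cdot(x_k/s_k^2)+\tfrac12\nabla^2g_i(0)(e,e)\le o(1).$$

The sum of a subspace and an orthant is closed. Hence some $w$ satisfies $\nabla g_i(0)\cdot w+\frac12\nabla^2g_i(0)(e,e)\le0$ for all these indices.

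In both cases, $g_i(se+s^2w)\le Cs^{p+1}$ for every $i$ and small $s\ge0$. With $v$ from (M) and a large constant $L$, the curve $\gamma(s)=se+s^2w+Ls^{p+1}v$ has the required properties.

*Orders 3 and 4.* Let $S$ coincide near $0$ with a polyhedral cone $D$. By Lemma 3 with $\ell=\nabla f(0)$ and $h=f$, projecting $x_k$ onto $D_0$ moves it by $o(\|x_k\|^p)$ and does not increase $f$. Replacing $D$ by $D_0$ and restricting to its span, we may assume that

$$f=f_2+\dots+f_p+O(\|x\|^{p+1}),$$

where $f_j$ is a form of degree $j$. Local minimality gives

$$f_2\ge0\ \text{ on }D,\qquad f_3\ge0\ \text{ on }D\cap\{f_2=0\}. \tag{9}$$

Along a subsequence, write $x_k=s_k(e+y_k)$, where $s_k=\|x_k\|$, $\|e\|=1$ and $y_k\to0$. Dividing $f(x_k)$ first by $s_k^2$ and then by $s_k^3$, and using (9), we get $f_2(e)=f_3(e)=0$. For $p=3$, take $\gamma(s)=se$.

Now let $p=4$, and let $T$ be the tangent cone to $D$ at $e$. Then $y_k\in T$, and $e+y\in D$ for all small $y\in T$. The form $\ell_1:=\nabla f_2(e)$ is nonnegative on $T$. The gradient of $y\mapsto s^{-2}f(s(e+y))$ tends to $\ell_1$ as $(s,y)\to0$. By Lemma 3, we may replace $y_k$ by its projection onto $T_0:=T\cap\ker\ell_1$ and still have $f(s_k(e+y_k))=o(s_k^4)$. For $y\in T_0$ we have $f_2(e+y)=f_2(y)$, so $f_2\ge0$ on $T_0$.

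Write $f_3(e+y)=b(y)+R(y)$, where $b$ is linear, $R(0)=0$ and $\nabla R(0)=0$. Put

$$Q(w):=f_2(w)+b(w)+f_4(e).$$

For fixed $w\in T_0$, the curve $se+s^2w$ is feasible for small $s\ge0$, and

$$f(se+s^2w)=s^4Q(w)+O(s^5). \tag{10}$$

Thus $Q\ge0$ on $T_0$. For $w_k:=y_k/s_k$, Taylor's formula gives

$$Q(w_k)+R(y_k)/s_k\to0. \tag{11}$$

The sequence $w_k$ may be unbounded, so the second term requires an estimate.

Write $T_0=\{w\mid a_i(w)\ge0\text{ for all }i\}$, with finitely many linear forms $a_i$, and let $\sigma_k:=(1+f_2(w_k))^{1/2}$. Along a subsequence, each ratio $a_i(w_k)/\sigma_k$ is either bounded or tends to infinity. Let $V$ be the common kernel of the forms with bounded ratio, and let $B$ be the symmetric bilinear form with $B(w,w)=f_2(w)$.

For fixed $u\in V$ and large $k$, both points $w_k\pm\sigma_ku$ lie in $T_0$. Consequently,

$$0\le f_2(w_k)\pm2\sigma_kB(w_k,u)+\sigma_k^2f_2(u),$$

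and so $B(w_k,u)=O(\sigma_k)$. Let $z_k$ be the projection of $w_k$ onto the polyhedral cone

$$Z:=\{z\in T_0\cap V\mid b(z)=0,\ B(z,u)=0\text{ for all }u\in V\}.$$

Hoffman's theorem, with $u$ running through a basis of $V$, yields

$$\|w_k-z_k\|\le C(\sigma_k+|b(w_k)|). \tag{12}$$

Both $f_2$ and $b$ vanish on $Z$, and $\|s_kz_k\|\le\|y_k\|\to0$. Therefore (9) gives $R(s_kz_k)=f_3(e+s_kz_k)\ge0$ for large $k$. Since $\nabla R(0)=0$, it follows from (12) that

$$R(y_k)/s_k\ge-o(1)\,(\sigma_k+|b(w_k)|). \tag{13}$$

Finally, the identity $Q(w)-2Q(w/2)=\frac12f_2(w)-f_4(e)$ shows that $0\le f_2\le2Q+2f_4(e)$ on $T_0$. As $b=Q-f_2-f_4(e)$, we obtain $\sigma_k+|b(w_k)|\le C(1+Q(w_k))$. Together with (11) and (13), this implies $Q(w_k)\to0$. The Frank–Wolfe theorem now gives $w\in T_0$ with $Q(w)=0$. By (10), we can take $\gamma(s)=se+s^2w$. ■

THEOREM 3 *A strict minimizer of order $m$ is also of order $p$ in each of the following cases:*

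(a) *(M) holds, $p\in\{1,2\}$, the data are $C^{p+1}$, and $m<p+1$;*

(b) *(L) holds, $p\in\{3,4\}$, the data are $C^{p+1}$, and $m<p+1$;*

(c) *(E) holds, $p\in\{2,4\}$, the data are $C^{p+2}$, and $m<p+2$.*

*Proof.* If (1) fails for the exponent $p$, Lemma 4 gives a feasible arc with $f(\gamma(s))=O(s^{p+1})$. On the other hand, $f(\gamma(s))\ge cs^m$ for small $s>0$. This proves (a) and (b).

In case (c), the curve is feasible for small $s$ of both signs. The $C^{p+2}$ function $f\circ\gamma$ is then nonnegative near $0$, so its Taylor coefficient of odd order $p+1$ also vanishes. Thus $f(\gamma(s))=O(s^{p+2})$, which is again a contradiction. ■

REMARK 2 In Theorems 2(a) and 3(b), condition (L) serves only to make $S$ polyhedral in local coordinates. These statements therefore also hold for arbitrary affine constraints.

To show that Theorem 3 cannot be extended, we represent a fractional power by a few quadratic equations. The construction combines the mediated sets of Reznick (1989) with the binary splitting used in second-order cone programming; see Alizadeh and Goldfarb (2003).

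LEMMA 5 *Let $\theta\in[0,1)$ be rational with denominator $q$. There are a set $A\subset[0,1]$ containing $0,\theta,1$, with $|A|\le4\lceil\log_2q\rceil+2$, and a sum $\Gamma$ of squares of quadratic forms in $u=(u_a)_{a\in A}$, such that:*

(a) *$\Gamma(u)=0$ if $u_a=s^{1+\kappa a}$ for all $a$, where $s,\kappa>0$;*

(b) *if $\eta>0$ and $\Gamma(u)\le\eta^4$, then $\|u\|\le C\max\{|u_0|,|u_1|,\eta\}$;*

(c) *if, in addition, $|u_0|,|u_1|\ge2\eta$, then $|u_\theta|\ge c|u_0|^{1-\theta}|u_1|^\theta$.*

*Proof.* For $\theta=0$, take $A=\{0,1\}$ and $\Gamma=0$. Otherwise, let $\theta=l/q$ and $k:=\lceil\log_2q\rceil$. Form the nondecreasing list of $q-l$ zeros, $2^k-q$ copies of $\theta$, and $l$ ones. Its mean is $\theta$.

Halve the list repeatedly. For each of the lengths $2,4,\dots,2^k$, at most two of the resulting blocks are nonconstant. Let $A$ consist of $0$, $1$, the means of the nonconstant blocks, and the reflections of these means about $1/2$. This set has the stated size and contains $\theta$ and $1-\theta$. The halves of a nonconstant block have distinct means, both in $A$. Thus every $a\in A\setminus\{0,1\}$ is the midpoint of two distinct elements $a',a''\in A$. Define

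$$\Gamma(u):=\sum_{a\in A\setminus\{0,1\}}(u_a^2-u_{a'}u_{a''})^2+(u_\theta u_{1-\theta}-u_0u_1)^2 .$$

Property (a) is immediate.

Suppose that $\Gamma(u)\le\eta^4$, and put $v_a:=\log\max\{|u_a|,\eta\}$. Then $2v_a\le v_{a'}+v_{a''}+\log2$ for $a\ne0,1$. Choose $L$ with $2L(a-a')^2>\log2$ for all these $a$. The numbers

$$w_a:=v_a-(1-a)v_0-av_1-La(1-a)$$

satisfy $2w_a<w_{a'}+w_{a''}$ for $a\ne0,1$, so their maximum is $w_0=w_1=0$. Hence

$$|u_a|\le C\max\{|u_0|,\eta\}^{1-a}\max\{|u_1|,\eta\}^{a}, \tag{14}$$

which proves (b). In case (c), we have $|u_\theta u_{1-\theta}|\ge|u_0u_1|-\eta^2\ge\frac34|u_0u_1|$. It remains to apply (14) with $a=1-\theta$. ■

THEOREM 4 *Let $m$ be rational with denominator $q$. There is a polynomial problem in at most $4\log_2q+10$ variables with a strict minimizer of exact order $m$, which satisfies*

(a) *condition (E), if $m\ge6$;*

(b) *condition (L), if $m\ge5$;*

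(c) *condition (M), if $m\ge3$.*

*Proof.* In each case we choose $\theta\in[0,1)$, take $A$ and $\Gamma$ from Lemma 5, and write $x:=u_0$. The minimizer is the origin, and $r$ denotes the distance to it.

(a) Write $m=2(N+\theta)$ with an integer $N\ge3$. Minimize, without constraints,

$$f(u):=\Gamma(u)+(u_1^2-x^3)^2+(x^{N-2}u_\theta^2)^2. \tag{15}$$

On the curve $u_a=s^{1+a/2}$ we have $r\asymp s$ and $f=s^m$, so no smaller order is possible.

Suppose that $f=o(r^m)$ along a sequence of nonzero points tending to $0$. Since $m\ge6$, we have $u_1^2=x^3+o(r^3)$, and $\Gamma\le\eta^4$ for some positive $\eta=o(r^{3/2})$. Lemma 5(b) gives $|x|\asymp r$, and then $|u_1|\asymp r^{3/2}$. Lemma 5(c) gives $|u_\theta|\ge cr^{1+\theta/2}$. The last term of (15) is therefore at least $cr^m$, a contradiction.

(b) Write $m=N+(j+\theta)/3$ with an integer $N\ge5$ and $j\in\{0,1,2\}$. Add two variables $y,z$, impose $x,y,z\ge0$, and put

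$$H:=y^3+xz^3+x^5-3x^2yz,$$

$$f:=H+z^N+(u_1^2-xz)^2+\Gamma(u)+x^{N-2-j}z^ju_\theta^2. \tag{16}$$

Condition (L) holds. By the arithmetic–geometric mean inequality, $H\ge0$ on the feasible set, so all five terms of (16) are nonnegative there. On the curve

$$y=s^{5/3},\qquad z=s^{4/3},\qquad u_a=s^{1+a/6},$$

we have $r\asymp s$ and $f=s^{4N/3}+s^m\asymp s^m$, because $4N/3>N+1>m$.

Suppose that $f=o(r^m)$ along a sequence of nonzero feasible points tending to $0$. Each term of (16) is then $o(r^m)$. The second term gives $z=o(r)$. The first gives $y^3=O(r^4)$, so $y=o(r)$. The third gives

$$u_1^2=xz+o(r^{5/2}), \tag{17}$$

so $u_1=o(r)$. The fourth gives $\Gamma\le\eta^4$ for some positive $\eta=o(r^{5/4})$. By Lemma 5(b), $x\asymp r$.

With $Y:=y/x^{5/3}$ and $Z:=z/x^{4/3}$, we have

$$H=\tfrac12x^5(Y+Z+1)\big[(Y-Z)^2+(Y-1)^2+(Z-1)^2\big]. \tag{18}$$

Since $H=o(r^5)$, it follows that $Z\to1$. Hence $z\asymp r^{4/3}$, and (17) gives $|u_1|\asymp r^{7/6}$. As $7/6<5/4$, Lemma 5(c) applies and yields $|u_\theta|\ge cr^{1+\theta/6}$. The last term of (16) is then at least $cr^{N+(j+\theta)/3}=cr^m$, a contradiction.

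(c) Apply (a) to the number $2m$, and write the polynomial (15) as a sum of squares $\sum_iG_i(u)^2$. Minimize a new variable $t$ subject to $\pm G_i(u)-t\le0$ for all $i$. The direction of increasing $t$ verifies (M). Near the origin, feasibility implies $t\ge c\|u\|^m$, and hence $t\ge c\|(u,t)\|^m$. The curve in (a), together with $t=s^m$, is feasible. Thus the exact order is $m$.

The denominator of $\theta$ is at most $2q$ in (a), and at most $q$ in (b) and (c). This gives the bound on the number of variables. ■

EXAMPLE 4 A simple instance of a non-integer order below 6 under (L) is

$$f=y^3+xz^3+x^5-3x^2yz+z^4,\qquad S=\mathbb R^3_+.$$

The origin has exact order $16/3$. Indeed, $f(s,s^{5/3},s^{4/3})=s^{16/3}$. If $f=o(r^{16/3})$ along a feasible sequence tending to $0$, then $z=o(r^{4/3})$, $y=o(r)$ and $x\asymp r$, which contradicts (18).

Unlike in Examples 1–3, the number of variables in Theorem 4 must grow with $q$. The next result is a real, constrained counterpart of the bound on denominators in Płoski (1988). The use of quantifier elimination to estimate Łojasiewicz exponents goes back to Solernó (1991).

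THEOREM 5 *There is an absolute constant $c_0$ with the following property. If an analytic problem in $\mathbb R^n$ satisfies (M) at a strict minimizer of exact order $\mu$, then the reduced denominator $q$ of $\mu$ satisfies*

$$q\le(\mu+1)^{c_0n},$$

*whatever the number of constraints.*

*Proof.* Let the minimizer be $0$, discard the inactive inequalities, and let $\Phi$ be the maximum of the functions $0$, $f$, $g_i$ ($i\in I$) and $\pm g_j$ ($j\in J$). Under (M), the distance to $S$ near $0$ is at most a constant times the largest constraint violation (Robinson, 1976). Thus, if $x'$ is a point of $S$ nearest to $x$, Lemma 1 gives

$$\|x-x'\|\le C\Phi(x),\qquad c\|x'\|^\mu\le f(x')\le C\Phi(x).$$

Together with (3), this shows that $\min_{\|x\|=r}\Phi(x)\asymp r^\mu$.

Replace the data in $\Phi$ by their Taylor polynomials of degree $d:=\lfloor\mu\rfloor+1$, and call the result $\Phi_d$. The error is $o(\|x\|^\mu)$, so $\psi(r):=\min_{\|x\|=r}\Phi_d(x)\asymp r^\mu$. Consider the set

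$$\{(r,t)\mid \text{there is }x\text{ with }\|x\|^2=r^2,\ \Phi_d(x)\le t\}.$$

Eliminating one block of $n$ quantified variables from a formula with polynomials of degree at most $d$ produces polynomials of degree at most $d^{c_0n}$, independently of the number of polynomials (Basu, Pollack and Roy, 2006, Theorem 14.16). The points $(r,\psi(r))$ lie on the boundary of our set. Hence a nonzero polynomial of degree at most $d^{c_0n}$ vanishes at these points for a sequence $r\downarrow0$.

Two of its monomials, $r^it^j$ and $r^{i'}t^{j'}$, must satisfy $i+\mu j=i'+\mu j'$, since otherwise a single monomial would dominate. Then $q$ divides the nonzero integer $j-j'$, so $q\le d^{c_0n}$. ■

## 5. The best exponent in the stability theorem

THEOREM 6 *In each of the six classes in the table of Section 1, the exact orders of analytic problems are precisely the listed numbers. Each of them is attained by a polynomial problem with connected $W$.*

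*Proof.* By Lemma 1, $\mu\in\mathbb Q_1$. Under (E), every point of $W$ is a critical point of $f$ on a manifold, so $f\le Cd_W^2$ on $S$ near $W$, and $\mu\ge2$. Theorems 2 and 3 exclude the other unlisted values.

The half-lines are realized by Examples 1–3 and Theorem 4, except for the value 1. This value and the isolated integers are realized by $x^m$ on $\mathbb R_+$ under (L) and (M), and by $x^m$ on $\mathbb R$ under (E). ■

COROLLARY 1 *Fix one of the six classes and a real $m\ge1$, with $m\ge2$ under (E). Let $m^*$ be the supremum of the numbers listed for this class which do not exceed $m$.*

(a) *Every problem of the class with $C^6$ data which satisfies (1) with exponent $m$ also satisfies it with exponent $m^*$, possibly with other constants. Hence Theorem 1 of Studniarski and Taha (2003) applies to it, for small $\varepsilon$, with a tolerance proportional to $\varepsilon^{m^*}$.*

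(b) *For every $m'<m^*$, the class contains a polynomial problem satisfying (1) with exponent $m$ for which perturbations of $f$ of size $o(\varepsilon^{m'})$, satisfying (2), leave no local solution in $W_\varepsilon$.*

*Proof.* If $m$ is at least the left endpoint of the half-line, then $m^*=m$. Otherwise (a) follows from Theorems 2 and 3.

For (b), choose a listed number $\mu\in(m',m^*]$ and a problem of exact order $\mu$ from Theorem 6. It satisfies (1) with exponent $m$, since $\mu\le m$. Apply Theorem 1 with $\tau<\alpha m\varepsilon^{m-1}$. ■
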